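\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,appendix}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{lm}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\V}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cs}{C_{\sup}}
\newcommand{\Ci}{C_{\inf}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The sharp error of the Gaussian linear approximation of the Shapley effects in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shapley effects of a model are often replaced by those of a linear model with Gaussian inputs. We determine, up to universal constants, the worst-case error of this replacement. Summed over all the $p$ inputs, it is of order $\min\{1,\,1-R^2+\eps\Lambda^2\}$. Here $R^2$ is the coefficient of determination of the model, $\eps$ is the standardized Fisher information of the input in operator norm, and $\Lambda=\log(1+\min\{p,\log(2\lambda_+)/\lambda_-\})$, where $[\lambda_-,\lambda_+]$ contains the spectrum of the correlation matrix. The bound is thus free of the dimension for well-conditioned inputs, even when their distribution is almost singular to every Gaussian distribution. We also give a dimension-free necessary and sufficient condition for the approximation to be accurate. Then, we treat empirical means of log-concave vectors, for which the worst-case error is of order $\min\{1,(\log p)^2/n\}$, and regression M-estimators of growing dimension.
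\end{abstract}

\section{Introduction}

The Shapley effects \cite{Owen} share the variance of an output $Y=f(X_1,\dots,X_p)$ between the inputs. They are non-negative and sum to one, whatever the dependence between the inputs. They involve the conditional expectations of $Y$ given all the subsets of inputs, and their general estimators \cite{Song,BBD} are expensive. For a Gaussian input and a linear model, these conditional expectations are linear regressions, so that a covariance matrix and a vector of coefficients are enough \cite{OP}.

Broto, Bachoc, Depecker and Martinez \cite{BBDM} proposed to use the Gaussian linear values outside this framework. For fixed $p$, they obtained rates of convergence for Gaussian inputs with vanishing variances, and convergence without a rate for empirical means. They concluded with two questions. Is there a quantitative criterion telling when the approximation can be used? Does it extend to M-estimators?

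The approximation is most useful when $p$ is large. A typical effect is then of size $1/p$, so one has to control the \emph{sum} of the errors over the inputs. Two difficulties appear. A nearly Gaussian high-dimensional vector, such as the mean of $n\ll p$ summands, can be far from Gaussian in total variation, which rules out the local limit theorem used in \cite{BBDM}. Moreover, a uniform error $\eps$ on all the closed Sobol indices only gives the bound $\pi\sqrt p\,\eps$ on the total error \cite[Eq.~(13)]{KS}.

The aim of this paper is to answer the first question in a sharp form, in every dimension.

First, we bound the total error by a constant times $1-R^2+\eps\Lambda^2$, for every input distribution and every square-integrable model. The three quantities measure the non-linearity of $f$, the non-Gaussianity of $X$ and the conditioning of its correlation matrix. We show that the bound is attained, jointly in all its parameters. We also characterize the well-conditioned inputs for which the approximation is accurate, without assuming a density.

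Second, we apply the bound to estimators. For means of log-concave vectors, the critical sample size is $(\log p)^2$. For the second question of \cite{BBDM}, we treat regression M-estimators, with an error governed by the maximal leverage of the design.

The closest work on the total error is that of Karakulev and Singh \cite{KS}. They give sharp dimension-free bounds when a binary output is perturbed and the input distribution is fixed, and they also transfer examples from a fixed order of the inputs to the Shapley average. Here the input distribution changes, and the error is governed by a triangular truncation. For a fixed order, this operation costs a factor $\log p$, by the Rademacher--Menshov argument and the example of the Hilbert matrix \cite{KP}. Oswald and Zhou \cite{OZ} showed that a random permutation of a fixed orthonormal basis removes this factor in mean square. In our problem, the basis is obtained by orthonormalizing the inputs \emph{after} they are permuted. The core of the paper is to show that the cost is then $\Lambda$.

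Section \ref{s2} recalls the definitions. Section \ref{s3} states the general results and Section \ref{s4} the applications. Section \ref{s5} concludes. The proofs are in the appendices.

\section{The Shapley effects}\label{s2}

Let $X$ be a random vector in $\R^p$, $p\geq2$, with invertible covariance matrix $\Sigma$, and let $Y=f(X)$ satisfy $0<\V(Y)<\infty$. The closed Sobol index of $u\subset[1:p]$ is
$$S_u^{cl}(X,f)=\V(\E(Y|X_u))/\V(Y).$$
Let $\pi$ be a uniform random permutation of $[1:p]$ and let $u_k=\{\pi(1),\dots,\pi(k)\}$. The Shapley effect of $X_i$ is
\begin{equation}\label{def}
\eta_i(X,f)=\E_\pi\sum_{k=1}^p\mathbf 1_{\pi(k)=i}\left(S^{cl}_{u_k}(X,f)-S^{cl}_{u_{k-1}}(X,f)\right).
\end{equation}
We identify $\beta\in\R^p\setminus\{0\}$ with the model $x\mapsto\beta^Tx$. The Gaussian linear Shapley effects are
$$\eta^G(\Sigma,\beta):=\eta(X^*,\beta),\qquad X^*\sim\mathcal N(0,\Sigma).$$
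We measure errors with $\|\eta-\eta'\|_1=\sum_i|\eta_i-\eta'_i|$. This is twice the largest error on the sum of the effects of a group of inputs.

Throughout, $\Cs<\infty$ and $\Ci>0$ denote universal constants, which may change from line to line. We write $|\cdot|$ for the Euclidean norm. The norm $\|\cdot\|$ is the operator norm for matrices and the $L^2$ norm for random variables.

\section{Approximation of a general model with general inputs}\label{s3}

\subsection{Introduction and notation}

Let $\beta_f=\Sigma^{-1}\cov(X,Y)$ be the vector of regression coefficients of $Y$ on $X$, and let $R^2=\V(\beta_f^TX)/\V(Y)$. We assume that $R^2>0$.

A \emph{score} of $X$ is a square-integrable $\R^p$-valued function $\rho$ of $X$ such that
$$\E(\nabla\varphi(X))=\E(\rho\,\varphi(X))\quad\text{for all }\varphi\in\mathcal C^1_b,$$
where $\mathcal C_b^1$ is the set of bounded functions with a bounded continuous gradient. The Fisher information matrix is $J=\E(\rho\rho^T)$. For a regular density $e^{-V}$, we have $\rho=\nabla V(X)$. We measure the non-Gaussianity of $X$ by
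$$\eps(X)=\|\Sigma^{1/2}J\Sigma^{1/2}\|-1\geq0,$$
with $\eps(X)=\infty$ if there is no score. This quantity is affine invariant and vanishes for Gaussian vectors. For independent coordinates it equals $\max_i\eps(X_i)$, so it does not accumulate with the dimension.

\begin{assumption}\label{as}
The eigenvalues of the correlation matrix of $X$ lie in $[\lambda_-,\lambda_+]$, where $0<\lambda_-\leq1\leq\lambda_+$.
\end{assumption}

This only fixes notation, since we will track the dependence on $\lambda_\pm$. We set
$$\kappa=\frac{\lambda_+}{\lambda_-},\qquad \Lambda=\log\left(1+\min\left\{p,\ \frac{\log(2\lambda_+)}{\lambda_-}\right\}\right).$$

\subsection{Theoretical results}

\subsubsection{The sharp error bound}

\begin{thm}\label{up}
Under Assumption \ref{as},
$$\|\eta(X,f)-\eta^G(\Sigma,\beta_f)\|_1\leq3(1-R^2)+\Cs\,\eps(X)\,\Lambda^2.$$
\end{thm}

The factor $\Lambda$ is bounded when $\kappa$ is bounded. One can always take $\lambda_+=p$, so $\Lambda=O(\log\log p)$ when $\lambda_-$ is bounded below, as in factor models. In all cases $\Lambda\leq\log(1+p)$, however close to singular the correlation matrix is.

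\begin{rmk}
The term $1-R^2$ can be estimated from an input-output sample. It also reflects the magnitude of the input uncertainties. Say that $X$ has Poincar\'e constant $K$ if $\V(\varphi(X))\leq K\,\E|\Sigma^{1/2}\nabla\varphi(X)|^2$ for all $\mathcal C^1$ functions $\varphi$. If $f$ is $\mathcal C^2$, two applications of this inequality give
$$1-R^2\leq K^2\,\E\|\Sigma^{1/2}D^2f(X)\Sigma^{1/2}\|_{HS}^2\,/\,\V(Y),$$
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.
\end{rmk}

The next theorem shows that no part of the expression of $\Lambda$ can be improved.

\begin{thm}\label{low}
Let $0<\eps\leq1$, $0<\lambda_-\leq1/2$ and $80\leq\lambda_+\leq p$. There exist a log-concave vector $X$ in $\R^p$ satisfying Assumption \ref{as} and $\eps(X)\leq\eps$, a linear model $\beta$ and a set $I$ of inputs, such that
$$\sum_{i\in I}\eta_i^G(\Sigma,\beta)=0\qquad\text{and}\qquad\sum_{i\in I}\eta_i(X,\beta)\geq\Ci\min\{1,\eps\Lambda^2\}.$$
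\end{thm}

For the model $x_1+x_2^2$ with independent centred Gaussian inputs \cite[Remark~1]{BBDM}, the total error is exactly $2(1-R^2)$. Together with the two theorems, this gives the order of the worst case.

\begin{corol}
Let $p,\eps,\lambda_\pm$ be as in Theorem \ref{low} and let $0\leq r<1$. The supremum of $\|\eta(X,f)-\eta^G(\Sigma,\beta_f)\|_1$ over the pairs $(X,f)$ satisfying Assumption \ref{as}, $\eps(X)\leq\eps$ and $1-R^2\leq r$ lies between two universal positive multiples of
$$\min\{1,\ r+\eps\Lambda^2\}.$$
\end{corol}

\subsubsection{A necessary and sufficient condition}

Theorem \ref{up} is uninformative when $X$ has no score, for instance when $X$ is discrete. For an arbitrary $X$, consider the worst error over the linear models,
$$e(X)=\sup_{\beta\neq0}\|\eta(X,\beta)-\eta^G(\Sigma,\beta)\|_1.$$
The difference $S_u^{cl}(X,\beta)-S_u^{cl}(X^*,\beta)$ is non-negative: it is the normalized variance of the non-linear part of $\E(\beta^TX|X_u)$. We average it as follows:
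$$D(X)=\sup_{\beta\neq0}\ \sum_{k=0}^{p-1}\frac1{p-k}\,\E_\pi\left(S_{u_k}^{cl}(X,\beta)-S_{u_k}^{cl}(X^*,\beta)\right).$$

\begin{prop}\label{cns}
Under Assumption \ref{as}, $\ \sqrt{\lambda_-}\,D(X)\leq e(X)\leq4\sqrt{\kappa D(X)}$.
\end{prop}

Hence, along any sequence of inputs with bounded $\kappa$ and arbitrary dimensions, $e(X)\to0$ if and only if $D(X)\to0$. In particular, the errors on the Sobol indices cannot cancel in \eqref{def} for all the linear models at once.

\subsubsection{Approximate parameters}

In practice, $\beta_f$ is replaced by a gradient, a finite difference or a fitted coefficient, and $\Sigma$ by an estimate. The next proposition bounds the additional error.

\begin{prop}\label{plug}
Under Assumption \ref{as}, let $\Sigma'$ be positive definite, let $\delta=\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I_p\|$, and let $c$ be the correlation between $\beta^TX$ and $\beta'^TX$. Then
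$$\|\eta^G(\Sigma,\beta)-\eta^G(\Sigma',\beta')\|_1\leq2\sqrt{1-c^2}+\Cs\,\delta\Lambda.$$
\end{prop}

\section{Application to high-dimensional estimators}\label{s4}

As in \cite[Section 4.2]{BBDM}, the input is now an estimator. The Shapley effects then measure the impact of each individual estimation error on the error made on a quantity of interest.

\subsection{Empirical means}

Let $\widehat X^{\{n\}}$ be the mean of $n$ independent copies of a vector $U$ with covariance matrix $\Sigma$, satisfying Assumption \ref{as}. Below, $R^2$ and $\beta_f$ refer to the input $\widehat X^{\{n\}}$.

\begin{prop}\label{mean}
Assume that $U$ has Poincar\'e constant $K$ and that $\eps_3:=\eps(\widehat X^{\{3\}})$ is finite. If $n\geq\Cs K\log(2K(1+\eps_3))$, then
$$\|\eta(\widehat X^{\{n\}},f)-\eta^G(\Sigma,\beta_f)\|_1\leq3(1-R^2)+\Cs\frac{K\Lambda^2}n.$$
\end{prop}

The proof combines Theorem \ref{up} with a $1/n$ decay of the Fisher information. Such a decay under a Poincar\'e inequality is known, see \cite{JB} and, for a dimension-free version, \cite{Maitre}. For completeness, we derive the operator norm form that we need, using the Stein kernels of \cite{CFP}.

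The Poincar\'e constant $K$ of a log-concave vector is at most $\Cs$, by the recent proof of the Kannan--Lov\'asz--Simonovits conjecture \cite[Theorem 1.1]{BKL}. This class contains the uniform and the Gaussian distributions restricted to a convex set.

\begin{corol}\label{lc}
If $U$ is log-concave and $n\geq\Cs\log p$, then
$$\|\eta(\widehat X^{\{n\}},f)-\eta^G(\Sigma,\beta_f)\|_1\leq3(1-R^2)+\Cs\frac{\Lambda^2}n.$$
For all $n\geq1$ and $p\geq2$, the supremum of $e(\widehat X^{\{n\}})$ over the log-concave vectors $U$ in $\R^p$ lies between two universal positive multiples of $\min\{1,(\log p)^2/n\}$.
\end{corol}

\subsection{Regression M-estimators}

Let $y_l=x_l^T\theta+e_l$ for $l\in[1:n]$. The deterministic $n\times p$ matrix $A$ with rows $x_l^T$ has rank $p$, and the $e_l$ are i.i.d.\ with density $e^{-V}$. Let $\widehat\theta$ solve $\sum_lx_l\,\psi(y_l-x_l^T\widehat\theta)=0$, and let $h=\max_lx_l^T(A^TA)^{-1}x_l$ be the maximal leverage \cite{Huber}.

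\begin{prop}\label{mest}
Assume that $V$ and $\psi$ are $\mathcal C^2$, that $V''$ and $\psi'$ take values in $[1/B,B]$, and that $|\psi''|\leq B$. There is a constant $C_B$, depending only on $B$, such that $\eps(\widehat\theta)\leq C_Bh$. Hence, with $\Sigma$ the covariance matrix of $\widehat\theta$,
$$\|\eta(\widehat\theta,f)-\eta^G(\Sigma,\beta_f)\|_1\leq3(1-R^2)+C_B\,h\Lambda^2.$$
If $V$ is even and $\psi$ is odd, then, with $\Lambda$ computed from $(A^TA)^{-1}$,
$$\|\eta(\widehat\theta,f)-\eta^G((A^TA)^{-1},\beta_f)\|_1\leq3(1-R^2)+C_B\sqrt h\,\Lambda.$$
\end{prop}

For a balanced design, $h$ is of order $p/n$. If $\Lambda$ is bounded, the non-Gaussianity of $\widehat\theta$ is thus negligible in the whole range $p=o(n)$.

\section{Conclusion}\label{s5}

The Gaussian linear approximation of the Shapley effects can be trusted when $1-R^2$ and $\eps\Lambda^2$ are small. Up to constants, no weaker condition on these parameters suffices. Nearly singular correlation matrices, which were excluded in \cite{BBDM}, do harm the approximation for non-Gaussian inputs, but only by a squared logarithm.

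Some questions remain. We have not optimized the universal constants, which matter for numerical use. Proposition \ref{mest} is limited to smooth regression problems with small leverage. It would be interesting to bound $\eps(\widehat\theta)$ for non-smooth losses and for penalized estimators with $p\geq n$, since Theorem \ref{up} would then apply to them directly.

\appendix
\appendixpage

\section{Proofs for Section \ref{s3}}

\subsection{Setting}

Translating and rescaling the coordinates changes none of the quantities involved. We thus assume that the $X_i$ are centred with unit variance. We work in the Hilbert space of centred square-integrable variables, and $\mathcal L$ is the span of the $X_i$.

Let $E_u=\E(\,\cdot\,|X_u)$, let $P_u$ be the orthogonal projection on the span of $(X_i)_{i\in u}$, and let $N_u=E_u-P_u$, which is also an orthogonal projection. We abbreviate the index $u_k$ to $k$. Let $W_k$ be the unit vector proportional to $(I-P_{k-1})X_{\pi(k)}$. For each $\pi$, $(W_k)_k$ is an orthonormal basis of $\mathcal L$.

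For a centred output $F$ of unit variance, the $k$-th increment in \eqref{def} is $x_k=\|(E_k-E_{k-1})F\|^2$. For the Gaussian linear effects of $L=\beta^TX$, it is $y_k=\ip{W_k}L^2/\|L\|^2$. Both sequences sum to one, so that
\begin{equation}\label{l1}
\|\eta-\eta^G\|_1\leq\E_\pi\sum_k|x_k-y_k|=2\,\E_\pi\sum_k(y_k-x_k)_+.
\end{equation}

\subsection{Triangular truncation along a random order}

The first lemma is the dyadic argument of Rademacher and Menshov.

\begin{lm}\label{RM}
Let $\Pi_1,\dots,\Pi_r$ be projections on mutually orthogonal subspaces of a Hilbert space. Let $g_0=0,g_1,\dots,g_r$ satisfy $\sum_i\|g_{j_i}-g_{j_{i-1}}\|^2\leq\omega^2$ for every increasing sequence $(j_i)$. Then
$$\Big(\sum_j\|\Pi_jg_j\|^2\Big)^{1/2}\leq(1+\log_2r)\,\omega.$$
\end{lm}

\begin{proof}
Let $j(\ell)=2^\ell\lfloor j/2^\ell\rfloor$, so that $g_j=\sum_{0\leq\ell\leq\log_2r}(g_{j(\ell)}-g_{j(\ell+1)})$. Fix $\ell$ and group the indices $j$ according to the value $i2^\ell$ of $j(\ell)$. Within a group, the $\ell$-th term does not depend on $j$. It is $g_{i2^\ell}-g_{(i-1)2^\ell}$ for odd $i$ and $0$ for even $i$. Bessel's inequality in each group gives $\sum_j\|\Pi_j(g_{j(\ell)}-g_{j(\ell+1)})\|^2\leq\omega^2$. We conclude by the triangle inequality over $\ell$.
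\end{proof}

\begin{lm}\label{step}
For every fixed vector $g$ and every $k\in[1:p]$,
\begin{align}
\E_\pi\big(\ip{W_k}g^2\,\big|\,\pi(1),\dots,\pi(k-1)\big)&\leq\frac{\kappa\|g\|^2}{p-k+1},\label{fw}\\
\E_\pi\big(\ip{W_k}g^2\,\big|\,\pi(k+1),\dots,\pi(p)\big)&\leq\frac{\|g\|^2}{\lambda_-k}.\label{bw}
\end{align}
\end{lm}

\begin{proof}
In \eqref{fw}, the set $u=u_{k-1}$ is fixed and $\pi(k)$ is uniform outside $u$. For $i\notin u$, we have $\|(I-P_u)X_i\|^2\geq\lambda_-$. Moreover, $\sum_i\ip{X_i}{(I-P_u)g}^2\leq\lambda_+\|g\|^2$. This gives \eqref{fw}.

In \eqref{bw}, the set $u=u_k$ is fixed and $\pi(k)$ is uniform in $u$. Let $(X_i')_{i\in u}$ be the dual basis of $(X_i)_{i\in u}$ in their span. Then $W_k$ is proportional to $X'_{\pi(k)}$, and $\|X_i'\|\geq1$ because $\ip{X_i'}{X_i}=1$. The Gram matrix of the dual basis is $\Sigma_{u,u}^{-1}$, so $\sum_{i\in u}\ip{X_i'}g^2\leq\|g\|^2/\lambda_-$. This gives \eqref{bw}.
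\end{proof}

We use \eqref{fw} at the beginning of the order and \eqref{bw} afterwards. Let $k_0=\lfloor p/(2\kappa)\rfloor$, and write
$$k'=k-1\ \text{ if }k\leq k_0,\qquad k'=k\ \text{ if }k>k_0.$$

\begin{lm}\label{key}
There is an integer $r\geq1$, depending only on $p$ and $\lambda_\pm$, with $\log(2r)\leq\Cs\Lambda$ and the following property. Let $(g_u)_{u\subset[1:p]}$ be vectors with $g_\emptyset=0$ and $\sum_j\|g_{v_j}-g_{v_{j-1}}\|^2\leq\omega^2$ for every chain $v_0\subseteq\dots\subseteq v_{2r}$. Then
$$\Big(\E_\pi\sum_{k=1}^p\ip{W_k}{g_{k'}}^2\Big)^{1/2}\leq\Cs\Lambda\,\omega.$$
\end{lm}

\begin{proof}
For $1\leq k\leq k_0$ we have $\kappa/(p-k+1)\leq1/k_0$ and $\|g_{k-1}\|\leq\omega$. By \eqref{fw}, these indices contribute at most $\omega^2$ to the expectation.

Define $k_j=\min\{p,\ k_{j-1}+\lceil\lambda_-(k_{j-1}+1)\rceil\}$ and let $r$ be the first index with $k_r=p$. For $j<r$ we have $p\geq k_j+1\geq(1+\lambda_-)^jp/(2\kappa)$. Hence
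$$r\leq\min\{p,\ 1+2\log(2\kappa)/\lambda_-\}.$$
Since $\log(2\kappa)\leq\log(2\lambda_+)+1/\lambda_-$, this gives $\log(2r)\leq\Cs\Lambda$.

For $k$ in $I_j=[k_{j-1}+1:k_j]$, write $g_k=g_{k_j}+(g_k-g_{k_j})$. Lemma \ref{RM}, with $\Pi_j=P_{k_j}-P_{k_{j-1}}$ and the sequence $0,g_{k_1},\dots,g_{k_r}$, gives for every $\pi$
$$\sum_j\sum_{k\in I_j}\ip{W_k}{g_{k_j}}^2\leq(1+\log_2r)^2\omega^2.$$
The vector $g_k-g_{k_j}$ only depends on $\pi(k+1),\dots,\pi(p)$, and it vanishes for $k=k_j$. Also, $|I_j|-1\leq\lambda_-k$ for all $k\in I_j$. So \eqref{bw} gives
$$\E_\pi\sum_{k\in I_j}\ip{W_k}{g_k-g_{k_j}}^2\leq\max_{k\in I_j}\E_\pi\|g_k-g_{k_j}\|^2.$$
Let $k_j^*$ attain this maximum. The indices $k_1^*\leq k_1\leq\dots\leq k_r^*\leq k_r$ define a chain with fewer than $2r$ steps. Hence the sum of the maxima over $j$ is at most $\omega^2$. Adding the three contributions concludes the proof.
\end{proof}

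\subsection{Proof of Theorem \ref{up}}

Assume that $\eps=\eps(X)$ is finite. Define a linear map $\Xi$ on $\mathcal L$ by
$$\Xi(b^TX)=b^TX-(\Sigma b)^T\rho.$$

\begin{lm}\label{xi}
The range of $\Xi$ is orthogonal to $\mathcal L$, and $\|\Xi\|^2\leq\eps$. For $L\in\mathcal L$,
\begin{equation}\label{N}
N_uL=E_u\Xi(I-P_u)L.
\end{equation}
For every chain $v_0\subseteq\dots\subseteq v_r$,
\begin{equation}\label{var}
\Big(\sum_j\|N_{v_j}L-N_{v_{j-1}}L\|^2\Big)^{1/2}\leq(3+\log_2r)\sqrt\eps\,\|L\|.
\end{equation}
\end{lm}

\begin{proof}
We have $\E(\rho)=0$. Approximating linear functions by $\mathcal C_b^1$ functions gives $\E(\rho X^T)=I_p$. The orthogonality follows, and so does
$$\|\Xi(b^TX)\|^2=b^T(\Sigma J\Sigma-\Sigma)b\leq\eps\,b^T\Sigma b.$$
If $b^TX=(I-P_u)L$, then $(\Sigma b)_u=0$. Taking functions of $x_u$ in the definition of the score gives $E_u((\Sigma b)^T\rho)=0$. Since $N_uL=E_u(I-P_u)L$, this proves \eqref{N}.

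With $\Delta_j=E_{v_j}-E_{v_{j-1}}$, Equation \eqref{N} yields
$$N_{v_j}L-N_{v_{j-1}}L=\Delta_j\Xi L-\Delta_j\Xi P_{v_j}L-E_{v_{j-1}}\Xi(P_{v_j}-P_{v_{j-1}})L.$$
By orthogonality, the first and the third terms each contribute at most $\sqrt\eps\|L\|$ to \eqref{var}. For the second one, use Lemma \ref{RM} with $\Pi_j=\Delta_j$, $g_j=\Xi P_{v_j}L$ for $j\geq1$, and $\omega=\sqrt\eps\|L\|$.
\end{proof}

Write the standardized output as $F=L+Q$, with $L\in\mathcal L$ and $Q\perp\mathcal L$. Then $\|L\|^2=R^2$ and $\|Q\|^2=1-R^2$. Set
$$b_k=\ip{W_k}F,\qquad g_u=\Xi^*E_uF=\Xi^*(N_uL+E_uQ),\qquad c_k=\ip{W_k}{g_{k'}},$$
where we used that $\Xi^*$ vanishes on $\mathcal L$. By \eqref{var} and the orthogonality of martingale increments, Lemma \ref{key} applies with $\omega=\sqrt\eps\,(\Cs\Lambda\sqrt\eps+\|Q\|)$. Hence
\begin{equation}\label{ck}
\E_\pi\Big(\sum_kc_k^2\Big)^{1/2}\leq\Cs\big(\eps\Lambda^2+\sqrt\eps\Lambda\|Q\|\big)\leq\Cs\eps\Lambda^2+\tfrac14(1-R^2).
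\end{equation}

Consider the test variable $T_k=W_k-E_{k'}\Xi W_k$. It is a function of $X_{u_k}$. By \eqref{N}, $E_{k-1}W_k=E_{k-1}\Xi W_k$, so $E_{k-1}T_k=0$.

If $k'=k-1$, then $T_k=(I-E_{k-1})W_k$ and $\|T_k\|\leq1$. If $k'=k$, the two terms of $T_k$ are orthogonal and $\|T_k\|^2\leq1+\eps$. In both cases,
$$\ip{T_k}{(E_k-E_{k-1})F}=\ip{T_k}F=b_k-c_k.$$
The Cauchy--Schwarz inequality gives $(1+\eps)x_k\geq b_k^2-2|b_kc_k|$. Since $y_k=b_k^2/R^2$, we obtain
$$y_k-x_k\leq(1-R^2)y_k+\eps x_k+2|b_kc_k|.$$
As $\sum_kb_k^2\leq1$, Equation \eqref{l1} bounds the total error by
$$2(1-R^2)+2\eps+4\,\E_\pi\Big(\sum_kc_k^2\Big)^{1/2}.$$
We conclude with \eqref{ck} and $\Lambda\geq\Ci$.\qed

\subsection{Proof of Theorem \ref{low}}\label{Alow}

For each real $s\geq1$, we construct $X$ as an affine image of independent $\mathrm{Gamma}(s)$ and Gaussian variables, with
\begin{equation}\label{goal}
\sum_{i\in I}\eta_i^G(\Sigma,\beta)=0,\qquad\sum_{i\in I}\eta_i(X,\beta)\geq\Ci\min\{1,\Lambda^2/s\}.
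\end{equation}
Such a vector is log-concave. If $s>2$, it also satisfies
\begin{equation}\label{epsg}
\eps(X)\leq2/(s-2).
\end{equation}
Indeed, $\mathrm{Gamma}(s)$ has variance $s$ and Fisher information $1/(s-2)$. Write $X-\E(X)=\Theta\chi$, where $\chi$ is the vector of the standardized independent variables. Then $a^T\rho=\E(b^T\rho_\chi|X)$ for $b=\Theta^T\Sigma^{-1}a$, and $|b|^2=a^T\Sigma^{-1}a$. This gives \eqref{epsg}.

The theorem follows from \eqref{goal} with $s=2+2/\eps$. It is enough to use at most $p$ inputs, since adding independent Gaussian inputs does not change the effects of the others.

\subsubsection*{Step 1: two inputs}

Let $\Gamma,\Gamma'$ be independent $\mathrm{Gamma}(s)$ variables, and let
$$A=\frac{\Gamma-\Gamma'}{\sqrt{2s}},\qquad G=\frac{\Gamma+\Gamma'-2s}{\sqrt{2s}},\qquad\tau=\frac{\Gamma\Gamma'}{s^2}.$$
Then $A$ and $G$ are orthonormal, and
$$\E(GA^2)=\sqrt{2/s},\quad\V(A^2)\leq5,\quad\E(\tau)=1,\quad\V(\tau)\leq3/s,\quad\|\tau A\|\leq\Cs.$$
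Apply the identity $\E((\Gamma-s)\phi)=\E(\Gamma\partial_\Gamma\phi)$ to $\phi=\Gamma'\varphi$, and subtract the same identity with $\Gamma$ and $\Gamma'$ exchanged. For $\varphi=\varphi(A,G)$, this gives
\begin{equation}\label{stein}
\E(A\varphi)=\E(\tau\,\partial_A\varphi).
\end{equation}

Take the input $(A,G)$ and the output $G$. The Gaussian linear effect of $A$ is zero. Its true effect is
\begin{equation}\label{two}
\tfrac12\V(\E(G|A))\geq\frac{\E(GA^2)^2}{2\V(A^2)}\geq\frac1{5s}.
\end{equation}
This proves \eqref{goal} whenever $\min\{s,\Lambda\}$ is bounded by a universal constant.

\subsubsection*{Step 2: latent variables revealed in a prescribed order}

Let $m$ be a large integer and $M=4m^4$. Let $(A_j,G_j,\tau_j)_{j\leq m}$ be independent copies of $(A,G,\tau)$. Define
$$B_l=\sum_{j=1}^mH_{lj}G_j,\qquad H_{lj}=\frac1{m\sin(\pi(l-j-1/2)/m)},\qquad l\in[1:m],$$
where $\pi$ is here the usual constant. The matrix $H$ is orthogonal. Indeed, its columns have unit norm because $\sum_{l=1}^m\sin^{-2}(x+\pi l/m)=m^2\sin^{-2}(mx)$. They are orthogonal because $\sin(y-x)/(\sin x\sin y)=\cot x-\cot y$ and $\cot$ is periodic. Moreover, $H_{lj}\geq1/(4(l-j))$ for $l>j$.

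Consider the orthonormal sequence
$$(Z_1,\dots,Z_{2m})=(B_1,A_1,B_2,A_2,\dots,B_m,A_m).$$
The inputs form $2m$ groups. The $i$-th group is a vector $\alpha Z_i+\text{noise}$, where $\alpha$ is deterministic and the noise is $\mathcal N(0,C)$ with $C$ invertible. Both $\alpha$ and $C$ depend on $i$. The noises are independent of each other and of the latent variables. In particular, distinct groups are uncorrelated.

For a set $u$ of inputs meeting group $i$ in $w$, let $\sigma_i(u)=\alpha_w^TC_{w,w}^{-1}\alpha_w$. This signal-to-noise ratio is non-decreasing in $u$. After whitening and rotating, $X_w$ consists of one variable
$$O_i=\sqrt{\sigma_i(u)}\,Z_i+\zeta_i,\qquad\zeta_i\sim\mathcal N(0,1),$$
and of independent pure noise. (If $w$ is empty, $\sigma_i(u)=0$ and $O_i$ is an auxiliary independent noise.) Consequently,
\begin{equation}\label{res}
(I-P_u)Z_i=\frac{Z_i}{1+\sigma_i(u)}+\text{a linear function of the noise of group }i.
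\end{equation}

We call an order \emph{good} if, for each $i$, there is a position $k(i)$, occupied by an input of group $i$, such that $\sigma_i(u_{k(i)})\geq1$ and
$$\sigma_{i'}(u_{k(i)-1})\geq M\ \text{ for }i'<i,\qquad\sigma_{i'}(u_{k(i)-1})\leq1/M\ \text{ for }i'\geq i.$$
The positions $k(i)$ are then increasing.

The output is $L=P_{[1:p]}(m^{-1/2}\sum_lB_l)$, and $I$ is the union of the groups of the $A_j$. The inputs of $I$ are uncorrelated with $L$ and with the other inputs, so their Gaussian linear effects vanish.

\begin{lm}\label{core}
There are universal constants $m_0$ and $c_0>0$ with the following property. If $m\geq m_0$, if $\log m\leq c_0\sqrt s$ and if the random order is good with probability at least $1/2$, then the true effects of the inputs of $I$ sum to at least $\Ci(\log m)^2/s$.
\end{lm}

\begin{proof}
We may assume $s\geq3$, so that $\eps(X)\leq6/s$ by \eqref{epsg}. Fix a good order and $j\leq m/2$. Let $v=v_j=u_{k(2j)-1}$ and $v'=u_{k(2j)}$. Write $\sigma=\sigma_{2j}(v)\leq1/M$ and $\sigma'=\sigma_{2j}(v')\geq1$.

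The generalized least squares estimator of $A_j$ from its group in $v'$ is $A_j+\nu$, where $\nu$ is a Gaussian noise of variance $1/\sigma'$. Let $\xi=(A_j+\nu)^2-\E((A_j+\nu)^2)$. It is a function of $X_{v'}$, and $\|\xi\|^2\leq11$. Hence $d_j:=\|(E_{v'}-E_v)L\|$ satisfies
\begin{equation}\label{dj}
\sqrt{11}\,d_j\geq\ip\xi{(I-E_v)L}=\ip\xi{(I-P_v)L}-\ip\xi{N_vL}.
\end{equation}

\emph{The first term.} Apply \eqref{res} to $v$ and to $[1:p]$. Up to a noise independent of $\xi$, we get $(I-P_v)L=m^{-1/2}\sum_l\theta_lB_l$, with $|\theta_l-\mathbf 1_{l>j}|\leq2/M$. Also, $\ip\xi{B_l}=\sqrt{2/s}\,H_{lj}$. Thus, for $m\geq m_0$,
\begin{equation}\label{main}
\ip\xi{(I-P_v)L}\geq\sqrt{\frac2{sm}}\Big(\sum_{l>j}H_{lj}-\frac{2\sqrt m}M\Big)\geq\Ci\frac{\log m}{\sqrt{sm}}.
\end{equation}

\emph{The second term.} The covariance of $\nu$ with the noise of an input $t\in v'$ of its group is $\alpha_t/\sigma'$. So the conditional expectation $\nu_1$ of $\nu$ given the noises of $v$ has variance $\sigma/\sigma'^2\leq1/M$. Given these noises and all the latent variables, the mean of $\xi$ is $A_j^2-1+2A_j\nu_1+\nu_1^2-\E(\nu_1^2)$. This is within $\Cs/\sqrt M$ of $A_j^2-1$ in $L^2$.

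Next, $X_v$ is a function of $G_j$, of $O_{2j}=\sqrt\sigma A_j+\zeta_{2j}$, and of variables independent of $(A_j,G_j,\zeta_{2j})$. Apply \eqref{stein} to $A_j\varphi(X_v)$, then integrate by parts in $\zeta_{2j}$. We get
$$\ip{A_j^2-1}{\varphi(X_v)}=\ip{\tau_j-1+\sqrt\sigma\,\tau_jA_j\zeta_{2j}}{\varphi(X_v)}$$
for $\varphi\in\mathcal C^1_b$, hence by density for every square-integrable $\varphi(X_v)$. Since $\|N_vL\|^2\leq6/s$ by \eqref{N}, we deduce that
\begin{equation}\label{rem}
|\ip\xi{N_vL}|\leq|\ip{\tau_j-1}{N_{v_j}L}|+\Cs/\sqrt{sM}.
\end{equation}
The variables $\tau_j-1$ are orthogonal, with norms at most $\sqrt{3/s}$, and the sets $v_j$ form a chain. Lemma \ref{RM} and \eqref{var} therefore give
$$\Big(\sum_j\ip{\tau_j-1}{N_{v_j}L}^2\Big)^{1/2}\leq\Cs\frac{(\log m)^2}s.$$

Together with \eqref{dj}--\eqref{rem}, this shows that
$$\Big(\sum_{j\leq m/2}d_j^2\Big)^{1/2}\geq\Ci\frac{\log m}{\sqrt s}-\Cs\frac{(\log m)^2}s-\Cs\sqrt{\frac m{sM}}.$$
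For $m_0$ large and $c_0$ small, the right-hand side is at least $\Ci\log m/\sqrt s$. Each $d_j^2/\|L\|^2$ is an increment credited to an input of $I$, and $\|L\|\leq1$. All the other increments are non-negative, for every order. Averaging over the order concludes the proof.
\end{proof}

\subsubsection*{Step 3: two ways to make the order good}

\begin{lm}\label{groups}
For $m$ large enough, the groups can be chosen so that the order is good with probability at least $1/2$, in each of the following ways:
\begin{itemize}
\item[(a)] with at most $2M^{4m}$ inputs and a correlation spectrum in $[1/2,M^{4m}]$;
\item[(b)] with $2mM$ inputs and a correlation spectrum in $[1/(10M^{17}),80]$.
\end{itemize}
\end{lm}

\begin{proof}
(a) Group $i$ consists of $M^{2(2m+1-i)}$ copies of $Z_i$, each with an independent standard Gaussian noise. Then $\sigma_i(u)$ is the number of inputs of group $i$ in $u$. The correlations within a group equal $1/2$, which gives the spectrum.

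Group $i$ is $M^2$ times larger than group $i+1$. So the first $M$ inputs to appear from these two groups all belong to group $i$, except with probability at most $1/M$. If this happens for all $i$, the order is good, with $k(i)$ the first position of group $i$. The failure probability is at most $2m/M$.

(b) We use a noisy version of threshold secret sharing \cite{Shamir}. Let $q_i=m^4+im^3\in[M/4,3M/4]$. Group $i$ has $M$ inputs, and
$$C=M^8\Omega\Omega^T+M^{-8}I_M,$$
where $\Omega$ is an $M\times q_i$ matrix. We draw the entries of all the $\alpha$ and $\Omega$ as independent standard Gaussian variables, and we will fix them afterwards.

By standard Gaussian tail bounds, with probability tending to one as $m\to\infty$, the following holds in every group: $\|\Omega\|\leq3\sqrt M$, $|\alpha|^2\leq2M$, and each row of $\Omega$ has squared norm at least $M/8$. The covariance matrix $\alpha\alpha^T+C$ then has its spectrum in $[M^{-8},10M^9]$ and diagonal entries at least $M^9/8$. This gives the announced correlation spectrum.

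Let $w$ be the set of the first $q_i$ inputs of group $i$ in the order, and $\Omega_w$ the matrix of the corresponding rows. Then $\sigma_i(w)\leq M^{-8}|\Omega_w^{-1}\alpha_w|^2$. By Cramer's rule, each coordinate of $\Omega_w^{-1}\alpha_w$ is standard Cauchy. So these coordinates are all at most $M^3$ in absolute value, and $\sigma_i(w)\leq1/M$, except with probability at most $M^{-2}$.

Let $w'$ be the set of the first $q_i+1$ inputs, and let $z$ be a unit vector with $z^T\Omega_{w'}=0$. By the Cauchy--Schwarz inequality,
$$\sigma_i(w')\geq\frac{(z^T\alpha_{w'})^2}{z^TC_{w',w'}z}=M^8(z^T\alpha_{w'})^2.$$
Since $z^T\alpha_{w'}$ is standard Gaussian, $\sigma_i(w')\geq M$ except with probability at most $M^{-3}$.

Let $k(i)$ be the position of the $(q_i+1)$-th input of group $i$. It remains to check that these positions increase. Generate the order by independent uniform arrival times in $[0,1]$. The arrival time of this input has mean $(q_i+1)/(M+1)$ and variance at most $1/(4M)$. Consecutive means differ by at least $1/(5m)$. By Chebyshev's inequality, the $k(i)$ increase except with probability $O(m^3/M)=O(1/m)$.

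The order is thus good with probability tending to one, jointly over the parameters and the order. Some value of the parameters therefore has all the required properties.
\end{proof}

\subsubsection*{Step 4: choice of $m$}

We have $\Lambda\leq\log(1+\min\{p,1/\lambda_-\})+\log\log(2\lambda_+)$. Assume that $\Lambda$ and $s$ exceed a large universal constant, since \eqref{two} covers the other cases.

If the first term is at least $\Lambda/2$, we use (b). It meets the constraints on the dimension and the spectrum for all large $m$ up to a fixed power of $\min\{p,1/\lambda_-\}$. Otherwise we use (a). Since $\lambda_+\leq p$ and $\lambda_-\leq1/2$, it meets the constraints for all large $m$ up to $\sqrt{\log\lambda_+}$.

In both cases, we can choose $m\geq m_0$ such that $\Ci\min\{\Lambda,\sqrt s\}\leq\log m\leq c_0\sqrt s$. Lemma \ref{core} then gives \eqref{goal}.\qed

\subsection{Proof of Proposition \ref{cns}}

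Let $L=\beta^TX$ have unit norm. Then $S_u^{cl}(X,\beta)-S_u^{cl}(X^*,\beta)=\|N_uL\|^2$.

For the upper bound, let $b_k=\ip{W_k}L$ and $c_k=\ip{W_k}{N_{k-1}L}$. We have $\ip{W_k}{(E_k-E_{k-1})L}=b_k-c_k$, so $y_k-x_k\leq2|b_kc_k|$. By \eqref{fw}, $\E_\pi\sum_kc_k^2\leq\kappa D(X)$. We conclude with \eqref{l1}.

For the lower bound, define symmetric bilinear forms on $\mathcal L$ by
$$\Phi_i(L',L'')=\E_\pi\sum_k\mathbf 1_{\pi(k)=i}\big(\ip{N_kL'}{N_kL''}-\ip{N_{k-1}L'}{N_{k-1}L''}\big).$$
Then $\Phi_i(L,L)=\eta_i(X,\beta)-\eta_i^G(\Sigma,\beta)$. Hence, for all signs $s_i\in\{-1,1\}$, the form $\sum_is_i\Phi_i$ has norm at most $e(X)$. Since $N_uX_i=0$ for $i\in u$, averaging over $\pi(k)$ given $u_{k-1}$ yields
$$\sum_i\Phi_i(\beta_iX_i,L)=-\sum_{k=1}^p\frac{\E_\pi\|N_{k-1}L\|^2}{p-k+1}.$$
For independent uniform signs, the left-hand side is the expectation of
$$\Big(\sum_is_i\Phi_i\Big)\Big(\sum_js_j\beta_jX_j,\ L\Big).$$
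The mean of $\|\sum_js_j\beta_jX_j\|^2$ is $|\beta|^2\leq1/\lambda_-$. So the left-hand side is at most $e(X)/\sqrt{\lambda_-}$ in absolute value.\qed

\subsection{Proof of Proposition \ref{plug}}

For unit vectors $b,b'$ of $\R^p$ with inner product $c$, we have $\sum_k|b_k^2-b_k'^2|\leq|b-b'|\,|b+b'|=2\sqrt{1-c^2}$. Applied in the basis $(W_k)$, this bounds the effect of replacing $\beta$ by $\beta'$.

To replace $\Sigma$ by $\Sigma'$, we may assume that $\delta\leq1/2$, since the error never exceeds $2$. For $t\in[0,1]$, let $\Sigma_t=\Sigma+t(\Sigma'-\Sigma)$. Its correlation spectrum lies in $[\lambda_-/3,3\lambda_+]$, which changes $\Lambda$ by a bounded factor. Identify $\mathcal L$ with $\R^p$ endowed with the inner product $\Sigma_t$, and let $L=\beta'$. The operator $T=\Sigma_t^{-1}(\Sigma'-\Sigma)$ is self-adjoint, with norm at most $2\delta$.

The quantity $\|(I-P_u)L\|^2$ is the minimum of $(\beta'-b)^T\Sigma_t(\beta'-b)$ over the vectors $b$ supported in $u$. Its derivative in $t$ is therefore $\ip{(I-P_u)L}{T(I-P_u)L}$. With $b_k=\ip{W_k}L$, we deduce that
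$$\frac{d}{dt}b_k^2=b_k\ip{W_k}{T(2I-P_{k-1}-P_k)L}=2b_k\ip{W_k}{TL-TP_{k'}L}\pm b_k^2\ip{W_k}{TW_k}.$$
Lemma \ref{key} applies to $g_u=TP_uL$ with $\omega=2\delta\|L\|$. Hence $\E_\pi\sum_k|\frac d{dt}b_k^2|\leq\Cs\delta\Lambda\|L\|^2$. Also, $|\frac d{dt}\|L\|^2|\leq2\delta\|L\|^2$. So the derivative of $\eta^G(\Sigma_t,\beta')$ has $\ell^1$ norm at most $\Cs\delta\Lambda$, and we integrate in $t$.\qed

\section{Proofs for Section \ref{s4}}

\subsection{Proof of Proposition \ref{mean}}

By Theorem \ref{up}, it suffices to show that $\eps(S)\leq\Cs K/n$, where $S=U_1+\dots+U_n$ is the sum of the $n$ copies. By affine invariance, we assume that $U$ is centred with identity covariance. Note that $K\geq1$.

For $a\in\R^p$, the linear form $\nabla\varphi\mapsto\E(a^TU\varphi(U))$ has norm at most $\sqrt K|a|$ in $L^2$. As in \cite{CFP}, its Riesz representative defines a matrix $\tau(U)$ with
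$$\E(a^TU\varphi(U))=\E((\tau a)^T\nabla\varphi(U)),\qquad\E|\tau a|^2\leq K|a|^2,\qquad\E(\tau)=I_p.$$
Thus $D_i=I_p-\tau(U_i)$ is centred and $\E|D_ia|^2\leq K|a|^2$.

Fix a unit vector $a$, and let $q=n-3$ and $r=\lfloor q/(4K)\rfloor$. Averaging over the tuples of distinct indices in $[1:q]$, define $M_0=a$ and
$$M_k=\operatorname{avg}\,D_{i_k}\cdots D_{i_1}a,\qquad V_k=\operatorname{avg}\,U_{i_k}^TD_{i_{k-1}}\cdots D_{i_1}a.$$
The identity above, applied in the variable $U_{i_k}$, gives
$$\E(M_{k-1}^T\nabla\varphi(S))=\E(V_k\varphi(S))+\E(M_k^T\nabla\varphi(S)).$$
Let $\rho_3$ be the score of the sum of the last three copies, which are independent of $M_r$. Then $\E(M_r^T\nabla\varphi(S))=\E(M_r^T\rho_3\,\varphi(S))$. So $S$ has a score $\rho$, with
$$a^T\rho=\E(V_1+\dots+V_r+M_r^T\rho_3\,|\,S).$$

Each product in these averages is centred in each of its variables. Hence products with different index sets are orthogonal. With $w_k=K^k/\binom qk$, we get $\E(V_k^2)\leq w_k/K$ and $\E|M_k|^2\leq w_k$. Moreover, $w_{k+1}\leq w_k/2$ for $k<r$. The condition on $n$ ensures that $r\geq2$ and $2^r\geq K(1+\eps_3)$. Therefore
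$$\|a^T\rho\|^2\leq\frac1q+\frac{2w_2}K+(1+\eps_3)2^{2-r}w_2\leq\frac1q+\frac{12K}{q(q-1)}.$$
Since $S$ has covariance $nI_p$, this gives $\eps(S)\leq\Cs K/n$.\qed

\subsection{Proof of Corollary \ref{lc}}

We first show that $\eps_3\leq\Cs p^2$. Assume that $U$ is centred with identity covariance and density $g$. We use two known facts.
\begin{itemize}
\item For $|z|\leq1/9$, we have $g(z)\geq e^{-\Cs p}\sup g$ \cite[Theorem 5.14]{LV}.
\item If three independent real variables have densities with total variations $t_1,t_2,t_3$, then their sum has Fisher information at most $(t_1t_2+t_1t_3+t_2t_3)/2$ \cite{BCG}.
\end{itemize}
By the first fact and log-concavity, $g((1-t)x+tz)\geq e^{-\Cs pt}g(x)$ for $|z|\leq1/9$ and $0\leq t\leq1/2$. So $(1-t)U+tz$ has a density at most $e^{\Cs pt}g$. Take $z=0$ and $z=a/9$, with $|a|=1$. The triangle inequality gives $\int|g(x+ta)-g(x)|\,dx\leq\Cs pt$ for small $t$.

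By Fatou's lemma, the conditional density of $a^TU$ given the projection of $U$ on $a^\perp$ has expected total variation at most $\Cs p$. Apply the second fact conditionally on the projections of three copies. As conditional expectation contracts the score in $L^2$, their sum satisfies $a^TJa\leq\Cs p^2$. Hence $\eps_3\leq\Cs p^2$.

Since $K\leq\Cs$, Proposition \ref{mean} gives the first assertion. It also gives the upper bound in the second one, because $\Lambda\leq\log(1+p)$, and because this bound is trivial for $n\leq\Cs\log p$.

For the lower bound, take $s=n$ in Section \ref{Alow}. A $\mathrm{Gamma}(n)$ variable is a sum of $n$ exponential variables, so $X$ is distributed as the mean of $n$ i.i.d.\ log-concave vectors. For $p\geq80$, use \eqref{goal} with $\lambda_-=1/p$ and $\lambda_+=80$. For $p<80$, use \eqref{two}.\qed

\subsection{Proof of Proposition \ref{mest}}

Here $C$ denotes constants depending only on $B$. By equivariance and the affine invariance of $\eps$, we assume that $\theta=0$ and $A^TA=I_p$, so that $|x_l|^2\leq h$. Write $\widehat\theta=T(e)$, where $e=(e_1,\dots,e_n)$, and
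$$D=\diag(\psi'(e_l-x_l^TT)),\qquad H=A^TDA.$$
The eigenvalues of $H$ lie in $[1/B,B]$. The Jacobian matrix of $T$ is $T'=H^{-1}A^TD$, so $\|T'\|\leq C$ and $T'A=I_p$. By the Brascamp--Lieb inequality \cite{BL}, $\V(\varphi(e))\leq B\,\E|\nabla\varphi(e)|^2$. In particular, $\|\Sigma\|\leq C$ and $\V(x_l^TT)\leq Ch$.

\paragraph{Linearization.}
Let $m_l=\E(x_l^TT)$, $\psi_l(z)=\psi(z-m_l)-\E(\psi(e_l-m_l))$ and
$$D_0=\diag(\psi_l'(e_l)),\qquad H_0=A^T\E(D_0)A,\qquad S_0=A^T\diag(\E(\psi_l(e_l)^2))A.$$
The eigenvalues of $H_0$ and $S_0$ lie in $[1/C,C]$.

Suppose that each coordinate $\omega_l$ of a vector $\omega$ is a function of $e_l$ with $|\omega_l|\leq z_l$, where $z$ is deterministic. Using $|\psi''|\leq B$ for the first bound, and independence for the second, we get
\begin{equation}\label{conc}
\E|(D-D_0)\omega|^2\leq Ch|z|^2,\qquad\E|A^T(D_0\omega-\E(D_0\omega))|^2\leq Ch|z|^2.
\end{equation}
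In particular, $\E|(H-H_0)b|^2\leq Ch|b|^2$ for $b\in\R^p$. Let $L_b=\sum_l\psi_l(e_l)x_l^Tb$. The gradient of $L_b-(H_0b)^TT$ is $(D_0-D)Ab+DAH^{-1}(H-H_0)b$. Hence
\begin{equation}\label{lin}
\|L_b-(H_0b)^T(T-\E(T))\|^2\leq Ch|b|^2.
\end{equation}

\paragraph{The score.}
For a bounded $\mathcal C^1$ vector field $v$ on $\R^n$ with bounded Jacobian matrix $v'$, let $\delta(v)=\sum_l(V'(e_l)v_l-\partial_lv_l)$. Integration by parts gives
\begin{equation}\label{div}
\E(v^T\nabla\varphi)=\E(\delta(v)\varphi),\qquad\E(\delta(v)^2)=\E\Big(\operatorname{Tr}(v'v')+\sum_lV''(e_l)v_l^2\Big).
\end{equation}

Let $t_l(z)=e^{V(z)}\int_z^\infty\psi_le^{-V}$, so that $V't_l-t_l'=\psi_l$. Both $\psi_l$ and $B^2V'-\psi_l$ are centred and non-decreasing, so $0\leq t_l\leq B^2$. Differentiating the equation gives
$$t_l'(z)=e^{V(z)}\int_z^\infty(\psi_l'-V''t_l)e^{-V}=-e^{V(z)}\int_{-\infty}^z(\psi_l'-V''t_l)e^{-V}.$$
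Using the half-line that does not contain the mode, and $V''\geq1/B$, we get $|t_l'|\leq C$. Also, $\E(\psi_l't_l)=\E(\psi_l^2)$.

Fix a unit vector $a$ and let $b=S_0^{-1}H_0a$. The field $w=(t_l(e_l)x_l^Tb)_l$ satisfies $\delta(w)=L_b$. Let $\omega=w-Aa$ and
$$r=T'w-a=H^{-1}A^TD\omega.$$
We have $\E(A^TD_0\omega)=S_0b-H_0a=0$, so \eqref{conc} gives $\E|r|^2\leq Ch$. Differentiating $A^TD(\omega-Ar)=0$ gives
$$Hr'=A^T\diag\big(\psi''(e_l-x_l^TT)(\omega-Ar)_l\big)(I_n-AT')+A^TD\diag\big(t_l'(e_l)x_l^Tb\big).$$
Now $|\omega|+|r|\leq C$, and $\|A^T\diag(z)\|_{HS}^2\leq h|z|^2$ for all $z$. Hence $\|r'\|_{HS}^2\leq Ch$, and \eqref{div} yields $\|\delta(Ar)\|^2\leq Ch$.

Since $T'(w-Ar)=a$, the first identity in \eqref{div} shows that $T$ has a score, with
$$a^T\rho=\E(L_b-\delta(Ar)\,|\,T).$$
By \eqref{lin}, the squared distance from $a^T\rho$ to the linear functions of $T-\E(T)$ is at most $Ch$. This squared distance equals $a^T(J-\Sigma^{-1})a$. As $\|\Sigma\|\leq C$, we obtain $\eps(\widehat\theta)\leq Ch$, and Theorem \ref{up} gives the first bound.

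\paragraph{The symmetric case.}
If $V$ is even and $\psi$ is odd, then $T$ is odd and all the $m_l$ vanish. So $H_0$ and $S_0$ are multiples of $I_p$, and \eqref{lin} gives $\|\Sigma-H_0^{-2}S_0\|\leq C\sqrt h$. In the original coordinates, $\Sigma$ is thus within relative distance $C\sqrt h$ of a multiple of $(A^TA)^{-1}$.

We may assume that $\sqrt h\,\Lambda$ is smaller than a constant depending on $B$, since the bound is trivial otherwise. Then the two matrices have comparable values of $\Lambda$, and $h\Lambda^2\leq\sqrt h\,\Lambda$. As $\eta^G$ is invariant under scaling of the covariance matrix, Proposition \ref{plug} concludes the proof.\qed

\end{document}
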